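# When more signal hurts: a phase transition for sufficient dimension reduction through principal projections

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask whether a stronger signal can make the LassoPSVM estimator of the central subspace worse. For Gaussian predictors with $p>n$ we show that it can, and we locate the exact threshold. After principal projection, the signal is subtracted from the candidate matrix rather than added to it. In the linear model this gives an explicit threshold, about 0.87, for a ridge version of the coefficient of determination. Below it the estimator attains the minimax rate. Above it the estimator fails for every tuning parameter, and the desparsified test keeps its level but is inconsistent. Reversing the eigenvalue problem removes the transition. The resulting estimator attains the rate known for LassoSIR, with no bound on the largest eigenvalues of the covariance matrix. The threshold accounts for an anomaly in published simulations.

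**MSC2020 subject classifications:** Primary 62H12, 62H25; secondary 62H15, 62J07.

**Keywords and phrases:** Sufficient dimension reduction, support vector machines, data piling, phase transition, debiased estimator.

## 1. Introduction

Regression problems with more predictors than observations are now routine, and many procedures must be modified for them because the sample covariance matrix is singular. Sufficient Dimension Reduction (SDR) is one example. For a response $Y$ and a predictor $X\in\mathbb R^p$, it seeks a $p\times D$ matrix $B$, with $D$ minimal, such that
$$Y\perp X\mid B^\top X. \tag{1.1}$$
The column space of $B$ is the central subspace. Its classical estimators include sliced inverse regression (SIR; Li, 1991), cumulative slicing (Zhu et al., 2010) and the principal support vector machine (PSVM; Li et al., 2011).

For sparse $B$, Lin et al. (2019) introduced LassoSIR, which runs a Lasso on an artificial response. Optimal rates for sparse SIR were studied by Tan et al. (2020) and Lin et al. (2021). Pircalabelu and Artemiou (2022) proposed LassoPSVM, which builds the artificial response from PSVMs fitted to the principal components with non-zero variance.

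Their Table 1 has a curious feature. In a linear model with $n=300$, $p=500$ and correlated predictors, the LassoPSVM test has power 56%. Doubling the standard deviation of the noise raises the power to 86%. Adding 500 irrelevant predictors instead raises it to 98%. We show that this reflects a phase transition, which to our knowledge has not been noticed before. We determine the limit of the candidate matrix (Theorem 2), the threshold (Theorem 3 and Corollary 1), a correction (Theorem 4), and the behaviour of the test on both sides of the threshold (Theorem 5).

Some ingredients have close precedents. Theorem 1 is an instance of the maximal data piling of Ahn and Marron (2010). The implicit ridge penalty in Theorem 2 is familiar from minimum norm interpolation; see Dereziński et al. (2020), Hastie et al. (2022), Bodnar and Parolya (2024), Cheng and Montanari (2024) and Misiakiewicz and Saeed (2024), and Wang et al. (2025) for the norm of the estimator. We give a direct proof because we need an error bound for sliced responses that shrinks with the signal. Rank-one reductions of the Brownian bridge covariance, which produce our threshold, also occur in goodness-of-fit testing with estimated parameters (Stephens, 1976).

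Section 2 recalls LassoPSVM and Section 3 analyses its candidate matrix. Section 4 describes the corrected algorithm. Section 5 treats estimation and Section 6 treats testing. Section 7 compares the theory with the published experiment, and Section 8 discusses what remains open.

## 2. The LassoPSVM procedure

We observe $n$ independent copies of $(Y,X)$ satisfying (1.1). Throughout, $X\sim N(0,\Sigma)$, $Y$ has a continuous distribution function $F_Y$, and $B^\top\Sigma B=I_D$. The number of slices $H\ge3$, the dimension $D\le H-1$ and the cost $c>0$ are fixed, and $H$ divides $n$.

Let $\mathcal X$ be the centred design, $S=\mathcal X^\top\mathcal X/n$ and $m=n-1$. For $h=1,\dots,H-1$, let $q^h$ be the $(nh/H)$-th smallest response. Put $\tilde Y_i^h=1$ if $Y_i>q^h$ and $\tilde Y_i^h=-1$ otherwise. The normal vector $\hat\psi^h$ minimizes
$$\psi^\top S\psi+\frac cn\sum_{i=1}^n\Big(1-\tilde Y_i^h\{(\mathcal X\psi)_i-t\}\Big)_+ \tag{2.1}$$
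over $t\in\mathbb R$ and $\psi$ in the range of $S$. This restriction is the principal projection.

Let $\hat\eta_1,\dots,\hat\eta_D$ be the leading eigenvectors of the candidate matrix $\hat V=\sum_h\hat\psi^h(\hat\psi^h)^\top$. LassoPSVM constructs centred responses $\tilde y_d$ with $\hat\eta_d=\mathcal X^+\tilde y_d$, where $+$ denotes the Moore–Penrose inverse. The $d$-th column of $\hat B$ then minimizes
$$\frac1{2n}\|\tilde y_d-\mathcal Xb\|^2+\mu\|b\|_1. \tag{2.2}$$
Accuracy is measured by $\mathrm{Loss}=\|P_{\hat B}-P_B\|_F$, where $P_A$ projects onto the column space of $A$.

Unmarked norms are Euclidean or operator norms. Constants in $\lesssim$ do not depend on $n$, $p$ or the sparsity.

## 3. Principal projections when $p>n$

We first solve (2.1) in closed form.

**Theorem 1.** *Suppose $\mathcal X$ has rank $m$. Define the $n\times(H-1)$ matrix $Z$ by*
$$Z_{ih}=a_h\{I(Y_i>q^h)-1+h/H\},\qquad a_h=\min\Big\{2,\frac{cH}{2\max(h,H-h)}\Big\}.$$
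*Then $[\hat\psi^1,\dots,\hat\psi^{H-1}]=\mathcal X^+Z$. Moreover, $\tilde y_d$ is proportional to $Z\hat v_d$, where $\hat v_d$ is the $d$-th leading unit eigenvector of*
$$\hat K=Z^\top(\mathcal X\mathcal X^\top)^+Z.$$

*Proof.* The map $\psi\mapsto z=\mathcal X\psi$ is a bijection from the range of $S$ onto the centred vectors. The minimizing $z$ is unique by strict convexity. It is therefore invariant under permutations within each class, and so is constant on each class.

Let $a$ be the difference of its two values and let $\alpha=h/H$. After minimization over $t$, (2.1) equals
$$a^2\alpha(1-\alpha)+c\min(\alpha,1-\alpha)(2-a)_+,$$
which is minimized at $a_h$. Hence $\hat V=(\mathcal X^+Z)(\mathcal X^+Z)^\top$ and $\hat\eta_d\propto\mathcal X^+Z\hat v_d$. Finally, $\tilde y_d=\mathcal X\hat\eta_d$. □

Rescaling the response only reparametrizes the Lasso path, so from now on $\tilde y_d=Z\hat v_d$. The matrix $C=Z^\top Z/n$ is deterministic:
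$$C_{hk}=a_ha_k\{\min(h,k)/H-hk/H^2\}.$$
Its inverse is an irreducible tridiagonal matrix, so its eigenvalues $\lambda_1>\dots>\lambda_{H-1}$ are simple. We denote its unit eigenvectors by $v_1,\dots,v_{H-1}$.

**Regularity conditions:** For a constant $L$, assume

(a) $p\ge(1+1/L)n$, $\Sigma\succeq I/L$ and $\max_j\Sigma_{jj}\le L$;

(b) $\mathrm E(\|B^\top X\|\mid F_Y(Y)=t)\le L$ for $1/(2H)\le t\le1-1/(2H)$;

(c) $B$ has $s$ non-zero rows, $s\log p=o(n)$ and $B^\top B\succeq I/L$.

Condition (a) gives $\mathcal X$ rank $m$ almost surely. It allows eigenvalues of order $p$, as in factor models. Condition (b) controls the effect of estimating the cut-off points. Condition (c) is needed only for the Lasso step.

Let $\tau_1,\dots,\tau_p$ be the eigenvalues of $\Sigma$. Define $\kappa>0$ and $\nu\le\sqrt n$ by
$$\ell_j=\frac{\tau_j}{\tau_j+\kappa},\qquad\sum_j\ell_j=m,\qquad\nu^2=1+\sum_j\ell_j^2. \tag{3.1}$$
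Under (a) we have $(p-m)/(Lm)\le\kappa\le Lp/m$, so $\kappa\asymp p/n$. Let $M$ be the $D\times(H-1)$ matrix with columns $a_h\mathrm E[B^\top X\,I\{F_Y(Y)>h/H\}]$, and put
$$\Omega=B^\top\Sigma^2(\Sigma+\kappa I)^{-1}B,\qquad\Lambda=M^\top\Omega M.$$
Then $(1+L\kappa)^{-1}I\preceq\Omega\preceq I$.

We identify the centred vectors with $\mathbb R^m$ through a fixed orthonormal basis, so that $\mathcal X$ has $m$ independent $N(0,\Sigma)$ rows. With $U=\mathcal XB$, write
$$Z=U\hat M+R,\qquad\hat M=(U^\top U)^{-1}U^\top Z. \tag{3.2}$$
The next lemma uses the invariance behind rotation tests (Langsrud, 2005).

**Lemma 1.** *Consider any statistic that is unchanged when $(\mathcal X,Z)$ is multiplied on the left by an orthogonal matrix. In computing its law, one may assume that, given $(\mathcal X,\hat M)$, the matrix $R$ is uniformly distributed subject to*
$$U^\top R=0,\qquad R^\top R=nC-\hat M^\top U^\top U\hat M.$$
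*Under (b), $\hat M=M+O_P(n^{-1/2})$.*

*Proof.* We have $\mathcal X=UB^\top\Sigma+E$, where $E$ has independent, identically distributed centred Gaussian rows and is independent of $(U,Z)$. Given the data, draw $O$ uniformly from the orthogonal matrices fixing the columns of $U$. Then $OE$ has the law of $E$ and is independent of $(U,Z,O)$. So $(O\mathcal X,OZ)$ has the law of $(\mathcal X,U\hat M+OR)$, which proves the first claim.

With population cut-off points, the second claim follows from Chebyshev's inequality. Also $F_Y(q^h)=h/H+O_P(n^{-1/2})$. When $|F_Y(q^h)-h/H|\le t/\sqrt n$, estimating the cut-off changes the $h$-th column of $U^\top Z/n$ by at most
$$\frac2n\sum_i\|B^\top X_i\|\,I\{|F_Y(Y_i)-h/H|\le t/\sqrt n\}.$$
By (b), this has mean at most $4Lt/\sqrt n$ for large $n$. □

We work in this representation below. For fixed $v$, the vector $r=Rv$ is conditionally uniform on a sphere of radius $O(\sqrt n)$ in the orthogonal complement of the columns of $U$. Let $x$ be a vector and $A$ a symmetric matrix, both determined by $\mathcal X$. The moments of the uniform distribution then give, conditionally,
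$$\log\mathrm E\,e^{x^\top r}\lesssim\|x\|^2,\qquad\mathrm E(r^\top Ar)^2\lesssim(\operatorname{tr}A)^2+\|A\|_F^2. \tag{3.3}$$

Put $G=(\mathcal X\mathcal X^\top)^{-1}$ and $F=m\kappa G-I_m$.

**Lemma 2.** *Under (a), for large $n$,*
$$\mathrm E\|F\|_F^2+\mathrm E(\operatorname{tr}F)^2\lesssim\nu^2. \tag{3.4}$$
*If $b^\top\Sigma b=1$, $u=\mathcal Xb$ and $\omega=b^\top\Sigma^2(\Sigma+\kappa I)^{-1}b$, then*
$$\mathrm E\|Fu\|^2+\mathrm E(u^\top Fu+m\omega)^2\lesssim\nu^2+m\omega. \tag{3.5}$$

*Proof.* Write $\mathcal X\mathcal X^\top=\sum_j\tau_jg_jg_j^\top$ with independent $g_j\sim N(0,I_m)$. Subscripts on $G$ and $F$ will indicate terms deleted from this sum.

For a standard Gaussian $m\times N$ matrix $W$ with $N\ge m+4$, and for $t\ge1$,
$$P\Big(\|W^+\|\ge\frac{e\sqrt N\,t}{N-m+1}\Big)\le t^{-(N-m+1)}$$
(Halko et al., 2011, Proposition 10.4). By (a), it follows that $m\kappa\|G\|$, $m\kappa\|G_j\|$ and $m\kappa\|G_{jk}\|$ have bounded moments of every fixed order.

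Put $\ell_j(t)=\tau_jt/(\tau_jt+\kappa)$, $t_j=\kappa g_j^\top G_jg_j$ and $\pi_j=\ell_j(t_j)$. Since $|\pi_j-\ell_j|\le\ell_j|t_j-1|$, the ratio $\pi_j/\ell_j$ also has bounded moments. The Sherman–Morrison formula gives $\pi_j=\tau_jg_j^\top Gg_j$, and hence
$$\sum_j\pi_j=m,\qquad Fg_j=(1-\pi_j)F_jg_j-\pi_jg_j. \tag{3.6}$$
It also shows that $F_j-F$ is positive semidefinite of rank one, with trace at most $m\kappa\|G_j\|\pi_j$. The Efron–Stein inequality therefore gives
$$\mathrm E\|F-\mathrm EF\|_F^2+\operatorname{var}(\operatorname{tr}F)\lesssim\sum_j\ell_j^2.$$

We next bound the mean. By rotation invariance, $\mathrm EF=(\bar t-1)I$ with $\bar t=\kappa\,\mathrm E\operatorname{tr}G$. The moment bounds give $\bar t\lesssim1$, and Jensen's inequality gives $\bar t\ge\kappa m/\operatorname{tr}\Sigma\gtrsim1$. Conditioning on $G_j$ shows that $|\mathrm Et_j-\bar t|\lesssim1/m$ and $\mathrm E(t_j-\bar t)^2\lesssim1/m$. Moreover $\ell_j'(\bar t)\lesssim\ell_j$, and for $t\ge0$,
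$$|\ell_j(t)-\ell_j(\bar t)-\ell_j'(\bar t)(t-\bar t)|\le\frac{\tau_j^2(t-\bar t)^2}{(\tau_j\bar t+\kappa)^2}\lesssim\ell_j^2(t-\bar t)^2.$$
Thus $|\mathrm E\pi_j-\ell_j(\bar t)|\lesssim\ell_j/m$. Summing over $j$ and using (3.1) and (3.6),
$$|\bar t-1|\sum_j\frac{\kappa\tau_j}{(\tau_j+\kappa)(\tau_j\bar t+\kappa)}=\Big|\sum_j\ell_j(\bar t)-m\Big|\lesssim1.$$
At least $p/2$ of the $\tau_j$ lie in $[1/L,2L]$, so the sum on the left is $\gtrsim m$. Hence $|\bar t-1|\lesssim1/m$, which proves (3.4). The same bound holds for $F_j$ and $F_{jk}$, which differ from $F$ by matrices of rank at most two whose norms have bounded moments.

Now (3.6) gives $\mathrm E\|Fg_j\|^2\lesssim\nu^2+m\ell_j^2$. The same argument with one term deleted gives $\mathrm E\|F_jg_k\|^2\lesssim\nu^2+m\ell_k^2$ for $k\ne j$. Since $g_j$ is independent of $F_jg_k$, another use of (3.6) yields
$$\mathrm E(g_k^\top Fg_j)^2\lesssim\nu^2+m\ell_j^2+m\ell_k^2.$$
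For the diagonal terms,
$$g_j^\top Fg_j+m\ell_j=(1-\pi_j)g_j^\top F_jg_j-m(\pi_j-\ell_j)-\pi_j(\|g_j\|^2-m),$$
and this has second moment $\lesssim\nu^2+m\ell_j^2$.

Finally, $u=\sum_jw_jg_j$ with $\sum_jw_j^2=1$ and $\sum_jw_j^2\ell_j=\omega$. The matrix $F$ is invariant under each sign change $g_j\mapsto-g_j$. So the vectors $Fg_j$ are orthogonal in $L^2$, as are the variables $g_j^\top Fg_k$ with $j<k$. Summing these terms, and applying Jensen's inequality to the diagonal terms, proves (3.5). □

**Theorem 2.** *Under (a) and (b), uniformly over unit vectors $v$,*
$$\big|v^\top\{\kappa\hat K-(C-\Lambda)\}v\big|\le O_P(1)\Big(\frac\nu n+\sqrt{\frac{v^\top\Lambda v}n}\Big).$$
*In particular, $\kappa\hat K=C-\Lambda+O_P(n^{-1/2})$.*

*Proof.* We have the identity
$$(m\kappa/n)\hat K=C+Z^\top FZ/n. \tag{3.7}$$
Rotate $B$ so that $\Omega=\operatorname{diag}(\omega_1,\dots,\omega_D)$. By Lemma 2, (3.3) and polarization:

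- the $(d,d')$ entry of $U^\top FU+m\Omega$ is $O_P(\nu+\sqrt{m\omega_d}+\sqrt{m\omega_{d'}})$;
- the $d$-th row of $U^\top FR$ is $O_P(\nu+\sqrt{m\omega_d})$;
- $R^\top FR=O_P(\nu)$.

Substituting (3.2) gives, uniformly in $v$,
$$\big|v^\top Z^\top FZv+m\|\Omega^{1/2}\hat Mv\|^2\big|\le O_P(1)\big(\nu+\sqrt m\,\|\Omega^{1/2}\hat Mv\|\big).$$
Since $\|\Omega^{1/2}(\hat M-M)\|=O_P(n^{-1/2})$, we may replace $\hat M$ by $M$. Dividing by $n$ and using $m/n=1-1/n$ completes the proof. □

The signal $\Lambda$ enters with a negative sign. A function of $Y$ that is well predicted by $X$ can be interpolated by a short normal vector, whereas $\hat V$ favours long normal vectors.

## 4. A reversed dimension reduction algorithm

Theorem 2 suggests comparing $\hat K$ with $C$ and using the other end of the spectrum.

- ▷ Compute $Z$, $C$ and $\hat K$. No quadratic programme is required.
- ▷ Solve the generalized eigenvalue problem $\hat Kw=\rho\,Cw$.
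- ▷ Keep the eigenvectors $\hat W=[\hat w_1,\dots,\hat w_D]$ of the $D$ *smallest* eigenvalues, normalized by $\hat W^\top C\hat W=I$.
- ▷ Solve (2.2) with the responses $Z\hat w_d$ to obtain $\hat B$.

For $\eta=\mathcal X^+Zw$ we have $w^\top\hat Kw=\|\eta\|^2$ and $w^\top Cw=\eta^\top S\eta$. The algorithm therefore takes principal components of the data within the span of the normal vectors. Its first three steps amount to the null space discriminant analysis of Chen et al. (2000), applied to slices.

## 5. Theoretical results

### 5.1. Two properties of the Lasso step

The first lemma treats the non-linear part of the response as noise, as in Plan and Vershynin (2016).

**Lemma 3.** *Assume (a) and (c), fix $L'>0$, and let $\mu=A\sqrt{\log p/n}$ for a sufficiently large constant $A$. With probability tending to one, the following holds for all $\|v\|\le L'$. If $\hat\beta$ is the Lasso solution for the response $Zv$ and $\Delta=\hat\beta-B\hat Mv$, then*
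$$\|\Delta\|\lesssim\sqrt s\,\mu,\qquad\|\Delta\|_1\lesssim s\mu,\qquad\|\mathcal X\Delta\|^2/n\lesssim s\mu^2.$$

*Proof.* We have $Zv=\mathcal XB\hat Mv+Rv$. With probability tending to one, all columns of $\mathcal X$ have squared norm at most $2Ln$. Apply (3.3) and a union bound to the entries of $\mathcal X^\top R$. This gives $\|\mathcal X^\top Rv\|_\infty/n\le\mu/2$ for all $\|v\|\le L'$, with probability tending to one.

By Theorem 1 of Raskutti et al. (2010), with probability tending to one,
$$\|\mathcal Xb\|/\sqrt m\ge\tfrac14\|\Sigma^{1/2}b\|-9\sqrt{L\log p/m}\,\|b\|_1\quad\text{for all }b.$$
Hence $\|\mathcal Xb\|^2/n\gtrsim\|b\|^2$ whenever $\|b\|_1\le4\sqrt s\|b\|$. The basic Lasso inequality gives $\|\Delta\|_1\le4\sqrt s\|\Delta\|$ and $\|\mathcal X\Delta\|^2/n\le3\mu\sqrt s\|\Delta\|$. The three bounds follow. □

To exclude every choice of $\mu$, including a cross-validated one, we need to control the whole Lasso path of a pure noise response.

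**Lemma 4.** *Fix an $m\times p$ matrix $\mathcal X$ of rank $m$ and a unit vector $w$. Let $f_\mu$ be the vector of Lasso fitted values for the response $\varepsilon\sim N(0,I_m)$. Then, uniformly in $m$, $p$, $\mathcal X$ and $w$,*
$$\sup_{\mu>0}\frac{|w^\top f_\mu|}{(1+\|f_\mu\|)^{3/4}}=O_P(1).$$

*Proof.* The residual $\varepsilon-f_\mu$ is the projection of $\varepsilon$ onto the polytope $\{r:\|\mathcal X^\top r\|_\infty\le n\mu\}$ (Tibshirani and Taylor, 2012). Thus $f_\mu$ is an odd, 1-Lipschitz function of $\varepsilon$. The polytopes are nested, so
$$\|f_{\mu'}-f_\mu\|^2\le\|f_{\mu'}\|^2-\|f_\mu\|^2,\qquad0\le\mu'\le\mu. \tag{5.1}$$

The function $\mu\mapsto\mathrm E\|f_\mu\|$ decreases continuously to zero. Let $N=\lceil\mathrm E\|f_0\|\rceil$. Choose $\mu_1>\dots>\mu_N=0$ with $\mathrm E\|f_{\mu_k}\|=k$ for $k<N$, and put
$$\zeta=1+\max_{k\le N}k^{-1/2}\big(|w^\top f_{\mu_k}|+\big|\|f_{\mu_k}\|-k\big|\big).$$
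Gaussian concentration gives $P(\zeta>2+2t)\le4\sum_{k\ge1}e^{-kt^2/2}$, so $\zeta=O_P(1)$.

For $\mu\ge\mu_1$ we have $\|f_\mu\|\le\zeta$. For $\mu_{k+1}\le\mu\le\mu_k$, (5.1) gives
$$\|f_\mu-f_{\mu_k}\|^2\le\|f_{\mu_{k+1}}\|^2-\|f_{\mu_k}\|^2\lesssim\zeta^2k^{3/2},$$
and so $|w^\top f_\mu|\lesssim\zeta k^{3/4}$. Finally, $\|f_\mu\|\ge k-\zeta\sqrt k$ implies $k\le2\|f_\mu\|+\zeta^2$. □

### 5.2. The phase transition

Let $D=1$, and write $B=\beta$, $U=u$, $M=\gamma^\top$ and $\hat M=\hat\gamma^\top$. Let $\hat\beta_\mu$ be the LassoPSVM estimator. Define the *single index setting* by the following requirements:

- conditions (a)–(c) hold;
- the joint law of $(\beta^\top X,Y)$ does not depend on $n$;
- the scalar $\Omega$ converges to a limit $\omega$;
- $\gamma^\top v_1\ne0$.

The last requirement holds whenever $\mathrm E(\beta^\top X\mid Y)$ is monotone and non-constant, because $\gamma$ and $v_1$ then each have entries of one sign. Put
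$$J=\omega\sum_{k\ne2}\frac{(\gamma^\top v_k)^2}{\lambda_k-\lambda_2}.$$

**Theorem 3.** *Consider the single index setting.*

*(i) Suppose $\gamma^\top v_2\ne0$ or $J<1$. With $\mu$ as in Lemma 3, $\mathrm{Loss}=O_P(\sqrt{s\log p/n})$.*

*(ii) Suppose $\gamma^\top v_2=0$ and $J>1$, and let $\log s=o(\log p)$. Let $\mathcal M$ be the set of $\mu>0$ for which $\hat\beta_\mu$ selects at least one active variable. Then, with $\sup\emptyset=0$,*
$$\sup_{\mu\in\mathcal M}\frac{|(\mathcal X\hat\beta_\mu)^\top\mathcal X\beta|}{\|\mathcal X\hat\beta_\mu\|\,\|\mathcal X\beta\|}\xrightarrow{P}0. \tag{5.2}$$
*If also $\|\Sigma\|$ is bounded, there is a $\delta>0$ such that, with probability tending to one, every non-zero $\hat\beta_\mu$ has $\mathrm{Loss}\ge\delta$.*

In case (ii), therefore, each point of the Lasso path either misses all the active variables or gives an index that is asymptotically uncorrelated with the true one in the sample.

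*Proof.* Let $K=C-\omega\gamma\gamma^\top$, $\hat v=\hat v_1$ and $\xi=\hat\gamma^\top\hat v$, so that $\tilde y_1=\xi u+R\hat v$.

Suppose first that $\omega>0$. A number $t\in(\lambda_2,\lambda_1)$ is an eigenvalue of $K$ exactly when
$$\varphi(t):=\omega\sum_k\frac{(\gamma^\top v_k)^2}{\lambda_k-t}=1.$$
On this interval $\varphi$ increases to $+\infty$. Its limit at $\lambda_2$ is $-\infty$ if $\gamma^\top v_2\ne0$, and is $J$ otherwise.

(i) There is a root $t\in(\lambda_2,\lambda_1)$. By interlacing, it is the largest eigenvalue of $K$ and is simple. Its unit eigenvector $v\propto(C-tI)^{-1}\gamma$ satisfies $\gamma^\top v\ne0$. If $\omega=0$, the same is true of $v=v_1$. By Theorem 2, $\hat v\to v$ up to sign, so $\xi\to\gamma^\top v\neq0$ in probability. Lemma 3 and $\|\beta\|\ge L^{-1/2}$ give the rate.

(ii) Now $Kv_2=\lambda_2v_2$. The restriction of $K$ to $v_2^\perp$ has no eigenvalue in $[\lambda_2,\lambda_1)$, because $\varphi>1$ there. Also $K\prec\lambda_1I$. So $\lambda_2$ is the simple largest eigenvalue of $K$. For large $n$ the same holds with $\Omega$ in place of $\omega$, with an eigenvalue gap bounded away from zero. Theorem 2 and Lemma 1 give, up to sign,
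$$\hat v=v_2+O_P(n^{-1/2}),\qquad\hat\gamma^\top v_2=O_P(n^{-1/2}),\qquad\xi=O_P(n^{-1/2}). \tag{5.3}$$
Hence $\|\tilde y_1-Rv_2\|=O_P(1)$ and $\|Rv_2\|^2=n\lambda_2+O_P(1)$.

Take independent variables $\chi\sim\chi_{m-1}$ and $\varepsilon_0\sim N(0,1)$, and set
$$\varepsilon=\chi\frac{Rv_2}{\|Rv_2\|}+\varepsilon_0\frac u{\|u\|}.$$
By Lemma 1, $\varepsilon$ is standard Gaussian and independent of $\mathcal X$. Moreover,
$$\|\tilde y_1/\sqrt{\lambda_2}-\varepsilon\|=O_P(1). \tag{5.4}$$
Let $\hat f_\mu$ be the Lasso fit of $\tilde y_1/\sqrt{\lambda_2}$. Fits are 1-Lipschitz in the response, so Lemma 4 gives, uniformly in $\mu$,
$$|u^\top\hat f_\mu|/\|u\|\le O_P(1)(1+\|\hat f_\mu\|)^{3/4}. \tag{5.5}$$

Let $\mathcal I$ be the support of $\beta$. A selected variable has maximal absolute inner product with the residual. If a variable in $\mathcal I$ is selected, (5.4) therefore implies
$$\|\mathcal X^\top\varepsilon\|_\infty-\|\mathcal X_{\mathcal I}^\top\varepsilon\|_\infty\le2\sqrt{2Ln}\,\{\|\hat f_\mu\|+O_P(1)\}.$$
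The vector $\mathcal X^\top\varepsilon/\|\varepsilon\|$ is $N(0,\Sigma)$. Since $\Sigma\succeq I/L$, Anderson's inequality shows that its largest absolute entry exceeds $\sqrt{\log p/L}$ with probability tending to one. Its largest absolute entry in $\mathcal I$ is $O_P(\sqrt{\log2s})$. Thus $\|\hat f_\mu\|\gtrsim\sqrt{\log p}$ for all such $\mu$, and (5.5) proves (5.2).

Finally, suppose $\|\Sigma\|$ is bounded. Since $\Omega\le\|\Sigma\|/\kappa$ and $\omega>0$, we have $p=O(n)$. With probability tending to one, $\|\mathcal X\|\lesssim\sqrt n$ and $\|\mathcal X\beta\|\gtrsim\sqrt n\|\beta\|$. A vector at a sufficiently small fixed angle from $\pm\beta$ then selects an active variable and makes the ratio in (5.2) exceed $1/2$. This proves the last claim. □

We now show that case (ii) occurs in the linear model, for every number of slices. Let
$$Y=f(\beta^\top X+\sigma\epsilon), \tag{5.6}$$
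with $f$ strictly increasing, $\sigma>0$ fixed, and $\epsilon\sim N(0,1)$ independent of $X$. Condition (b) then holds. The relevant measure of signal is
$$\theta_n=\frac{\beta^\top\Sigma^2(\Sigma+\kappa I)^{-1}\beta}{\beta^\top\Sigma\beta+\sigma^2}, \tag{5.7}$$
written here in a form that does not depend on the normalization of $\beta$. With $\kappa=0$ it would be the coefficient of determination.

For $c\ge4$ all $a_h$ equal 2, and $C^{-1}$ is $H/4$ times the second difference matrix. Therefore
$$\lambda_k=\frac1{H\sin^2(\pi k/2H)},\qquad v_{kh}=\sqrt{2/H}\,\sin(\pi kh/H).$$
On slice $l$, the vector $Zv_k$ is proportional to $\cos\{\pi k(l-\frac12)/H\}$. Thus $Zv_1$ is monotone in $Y$, whereas $Zv_2$ is U-shaped. With $\phi$ and $\Phi$ the standard normal density and distribution function, define
$$\gamma^0_h=2\phi\{\Phi^{-1}(h/H)\},\qquad\frac1{\theta_H}=\sum_{k\text{ odd}}\frac{(v_k^\top\gamma^0)^2}{\lambda_k-\lambda_2}. \tag{5.8}$$

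**Table 1.** *Values of the threshold (5.8).*

| $H$ | 3 | 4 | 5 | 6 | 7 | 8 | 20 |
|---|---|---|---|---|---|---|---|
| $\theta_H$ | .840 | .856 | .863 | .866 | .867 | .868 | .870 |

**Corollary 1.** *Assume (5.6), (a), (c), $c\ge4$ and $\theta_n\to\theta$. Then $\gamma^\top v_1\ne0$, $\gamma^\top v_2=0$ and $J=\theta/\theta_H$. Moreover, $0<\theta_H<1$ for every $H\ge3$. The two cases of Theorem 3 thus correspond to $\theta<\theta_H$ and $\theta>\theta_H$.*

*Proof.* Gaussian integration gives $\gamma=\gamma^0/\sqrt{1+\sigma^2}$. This vector is positive and symmetric under $h\mapsto H-h$, so it is orthogonal to $v_k$ for even $k$. This proves the first claims. For $H\le8$, the inequality $0<\theta_H<1$ follows by evaluating the finite sum (5.8), as in Table 1.

Let $H\ge9$. The matrix $C-\gamma^0(\gamma^0)^\top$ is a residual covariance matrix, so it is positive semidefinite. Restrict it to the span of the $v_k$ with $k$ odd. By interlacing, its eigenvalues other than the largest sum to at least $\lambda_5+\lambda_7+\cdots$. Taking the trace shows that the largest is at most $\lambda_1+\lambda_3-\|\gamma^0\|^2$.

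The function $Q(t)=\phi\{\Phi^{-1}(t)\}^2$ has integral $1/(2\pi\sqrt3)$ over $[0,1]$ and satisfies $Q''\ge-2$. The trapezoidal rule, applied to the convex function $Q(t)+t^2$, gives
$$\frac{\|\gamma^0\|^2}{4H}\ge\frac1{2\pi\sqrt3}-\frac1{6H^2}.$$
The function $\sin^{-2}x-x^{-2}$ is increasing and less than $0.6$ on $(0,\pi/2]$. Hence
$$\frac{\lambda_1-\lambda_2+\lambda_3}{4H}\le\frac{31}{36\pi^2}+\frac{0.15}{H^2}.$$
The two leading constants differ by more than $0.0046$, while $(1/6+0.15)/81<0.004$. So the largest eigenvalue of the restriction is less than $\lambda_2$.

The function $\sum_{k\text{ odd}}(v_k^\top\gamma^0)^2/(\lambda_k-t)$ therefore never equals 1 on $[\lambda_2,\lambda_1)$. It tends to $+\infty$ at $\lambda_1$, so its value $1/\theta_H$ at $\lambda_2$ exceeds 1. □

For $\Sigma=I$, $\theta_n$ is $m/p$ times the coefficient of determination, so failure requires $p$ close to $n$. Correlation can remove this restriction. Take standardized predictors with common correlation $0.8$ and $Y=X_1+\dots+X_5+0.5\epsilon$. The leading eigenvector of $\Sigma$ alone gives $\liminf\theta_n\ge20/21.25>0.94$, however large $p/n$ is.

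### 5.3. The reversed estimator

Let $D$ be general again. Write $\lambda_{\rm SIR}$ for the smallest eigenvalue of $MC^{-1}M^\top$, which is the covariance matrix of the slice means of $B^\top X$.

**Theorem 4.** *Assume (a)–(c), $s\log p=o(n\lambda_{\rm SIR})$ and $p\nu=o(n^2\lambda_{\rm SIR})$. With $\mu$ as in Lemma 3, the estimator of Section 4 satisfies*
$$\mathrm{Loss}=O_P\Big(\sqrt{\frac{s\log p}{n\lambda_{\rm SIR}}}\Big).$$

*Proof.* Put $\bar\Lambda=C^{-1/2}\Lambda C^{-1/2}$ and $\hat N=I-\kappa C^{-1/2}\hat KC^{-1/2}$. The matrix $\bar\Lambda$ has rank $D$, and its smallest positive eigenvalue satisfies $\delta\gtrsim n\lambda_{\rm SIR}/p$. By Theorem 2 and the inequality between arithmetic and geometric means,
$$\tfrac12\bar\Lambda\preceq\hat N+e_nI\preceq\tfrac32\bar\Lambda+2e_nI$$
for some $e_n=O_P(\nu/n)=o_P(\delta)$.

The middle matrix is positive semidefinite. Its $D$ largest eigenvalues are at least $\delta/2$, and their eigenvectors are the columns of $C^{1/2}\hat W$. Every unit vector $v$ in the kernel of $\bar\Lambda$ therefore satisfies $\|\hat W^\top C^{1/2}v\|^2\le4e_n/\delta=o_P(1)$. Thus the principal angles between the span of $C^{1/2}\hat W$ and the row space of $MC^{-1/2}$ tend to zero.

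It follows that the smallest singular value of $M\hat W$ is at least $\{1-o_P(1)\}\sqrt{\lambda_{\rm SIR}}$. By Lemma 1 and (c), that of $B\hat M\hat W$ is $\gtrsim\sqrt{\lambda_{\rm SIR}}$ with probability tending to one. Lemma 3 gives $\|\hat B-B\hat M\hat W\|\lesssim\sqrt{s\log p/n}$. The loss is bounded by a constant times the ratio of this error to that singular value. □

Lin et al. (2019, Theorem 2) obtain this rate for LassoSIR. They assume that $\|\Sigma\|$ is bounded, that the non-zero SIR eigenvalues are comparable, and that $n\lambda_{\rm SIR}=p^\alpha$ with $\alpha>1/2$. The rate is minimax when $s\le p^{1-\delta}$ for some $\delta>0$ (Lin et al., 2021).

Theorem 4 removes the first two assumptions. If at most $k$ eigenvalues of $\Sigma$ exceed $L$, then $\nu^2\lesssim1+k+n^2/p$. The condition on $\nu$ therefore holds throughout the range $p=o(n^2\lambda_{\rm SIR}^2)$, with $O(n^2/p)$ eigenvalues allowed to be as large as (a) permits. For an arbitrary $\Sigma$ satisfying (a), it holds when $p=o(n^{3/2}\lambda_{\rm SIR})$.

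## 6. Inference based on desparsification

The test of Pircalabelu and Artemiou (2022) applies the desparsified Lasso of van de Geer et al. (2014) to $\tilde y_1$, and postulates a Gaussian linear model for that response. We analyse the test without this postulate.

Fix a coordinate $j$. Let $\hat\Theta_j\in\mathbb R^p$ be a function of $S$ such that
$$\|S\hat\Theta_j-e_j\|_\infty=O_P(\sqrt{\log p/n}),\qquad\varsigma_j^2:=\hat\Theta_j^\top S\hat\Theta_j=O_P(1). \tag{6.1}$$
Under (a) and (c), the programme of Javanmard and Montanari (2014) provides such a vector, because $\Sigma^{-1}e_j$ is feasible with probability tending to one. With $\hat\beta$ tuned as in Lemma 3, put
$$\hat b_j=\hat\beta_j+\frac1n\hat\Theta_j^\top\mathcal X^\top(\tilde y_1-\mathcal X\hat\beta),\qquad\hat\sigma^2=\frac1n\|\tilde y_1-\mathcal X\hat\beta\|^2,\qquad T_j=\frac{\sqrt n\,\hat b_j}{\hat\sigma\varsigma_j}.$$

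**Theorem 5.** *Assume (6.1) and $s\log p=o(\sqrt n)$.*

1. *In both cases of Theorem 3, $T_j\to N(0,1)$ in distribution if $\beta_j=0$.*
2. *In case (i), $|T_j|\to\infty$ in probability if $\sqrt n|\beta_j|\to\infty$.*
3. *In case (ii), $T_j=O_P(1)$ whatever the value of $\beta_j$. If (5.6) also holds, then $\limsup P(|T_j|>z)<1$ for every $z>0$.*

*Proof.* Let $v$ be the limit of $\hat v$. We have $R^\top R/n\to C-\gamma\gamma^\top$. This limit is positive definite, since a non-constant discrete variable cannot be a linear function of a Gaussian one. Lemma 3 gives $\hat\sigma^2\to\sigma_v^2:=v^\top(C-\gamma\gamma^\top)v>0$.

By the Cauchy–Schwarz inequality, $\varsigma_j\ge(S\hat\Theta_j)_j/\sqrt{S_{jj}}\ge(2L)^{-1/2}$ with probability tending to one. Let $x=\mathcal X\hat\Theta_j/(\sqrt n\varsigma_j)$, which is a unit vector. We have $x^\top R=O_P(1)$ and $(e_j-S\hat\Theta_j)^\top(\hat\beta-\xi\beta)=O_P(s\log p/n)$. Therefore
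$$\hat\sigma T_j=\sqrt n\,\xi\beta_j/\varsigma_j+x^\top Rv+o_P(1). \tag{6.2}$$

If $\beta_j=0$, then $x^\top u/\sqrt n=(S\hat\Theta_j-e_j)^\top\beta/\varsigma_j=o_P(1)$. Lemma 1 then gives $x^\top Rv\to N(0,\sigma_v^2)$, which proves the first statement. The second follows from $\xi\to\gamma^\top v\ne0$. In case (ii), $T_j=O_P(1)$ follows from (5.3) and $|\beta_j|\le\sqrt L$.

For the final claim we expand $\xi$. Let $v_*=(C-\lambda_2I)^+\gamma$, so that $v_*\perp v_2$ and $\omega\gamma^\top v_*=J$. The leading eigenvalue of (3.7) is $\lambda_2+O_P(n^{-1/2})$. Multiplying its eigenvector equation by $v_*^\top$ gives
$$\gamma^\top\hat v+\frac1n(Zv_*)^\top F(\xi u+R\hat v)=O_P(1/n).$$
By (5.3), $\gamma^\top\hat v=\xi-\hat\gamma^\top v_2+O_P(1/n)$. By the proof of Theorem 2, $(Zv_*)^\top Fu/n\to-J$ and $(Zv_*)^\top FR=O_P(\sqrt n)$. Consequently
$$(1-J)\xi=\hat\gamma^\top v_2-(Zv_*)^\top FRv_2/n+o_P(n^{-1/2}).$$
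Put $a=\beta_j/\{(1-J)\varsigma_j\}$ and $y=x-aFZv_*/\sqrt n$. Then (6.2) becomes
$$\hat\sigma T_j=a\sqrt n\,\hat\gamma^\top v_2+y^\top Rv_2+o_P(1). \tag{6.3}$$
Here $\|y\|=O_P(1)$, and $|a|$ is bounded by a constant with probability tending to one.

We show that both terms of (6.3) can be small at once. Under (5.6), given the responses, $\|u\|^2\hat\gamma^\top v_2=u^\top Zv_2$ is normal with variance $n\lambda_2\sigma^2/(1+\sigma^2)$. Its conditional mean is $O_P(\sqrt n)$ by (5.3). So for every $\delta>0$ there is an $L_\delta$ such that the event
$$\mathcal E=\{\sqrt n|\hat\gamma^\top v_2|\le\delta,\ \|y\|\le L_\delta\}$$
has probability bounded away from zero.

Now condition on $(\mathcal X,\hat\gamma,Rv_*)$, which determines $y$ and $\mathcal E$. By Lemma 1, $Rv_2=tRv_*+r$, where $r$ is uniform on a sphere of radius at most $\sqrt{n\lambda_2}$ in $\{u,Rv_*\}^\perp$. Since $v_*^\top Cv_2=0$, we have $t=O_P(n^{-1/2})$. Also $y^\top Rv_*=O_P(1)$, so $y^\top Rv_2=y^\top r+o_P(1)$. On $\mathcal E$, the conditional probability that $|y^\top r|\le\delta$ is bounded away from zero. Taking $\delta$ small in (6.3) completes the proof. □

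## 7. Numerical comparison

We ran no new simulations. Table 2 compares (5.7) with the powers that Pircalabelu and Artemiou (2022, Table 1) report for LassoPSVM based on $S$. Their model is $Y=X_1+\dots+X_5+\sigma\epsilon$, with $n=300$ and $\Sigma_{jk}=\rho^{|j-k|}$. We computed $\kappa$ from the large-$p$ form of (3.1),
$$\Big(1+\kappa\frac{1-\rho}{1+\rho}\Big)\Big(1+\kappa\frac{1+\rho}{1-\rho}\Big)=\Big(\frac pm\Big)^2.$$
The cost is not reported, and the comparison presumes $c\ge4$. This corresponds to a cost of at least $2/n$ in the usual parametrization of support vector machines.

**Table 2.** *Signal strength and published power (%). The thresholds are $\theta_5=.863$ and $\theta_{20}=.870$.*

| $p$ | $\sigma$ | $\rho$ | $\theta_n$ | Power, $H=5$ | Power, $H=20$ |
|---|---|---|---|---|---|
| 500 | .5 | .8 | **.94** | **56** | **33** |
| 500 | 1 | .8 | **.90** | **86** | **37** |
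| 500 | .5 | .5 | .81 | 99 | 94 |
| 1000 | .5 | .8 | .79 | 98 | 98 |
| 500 | 1 | .5 | .76 | 100 | 96 |
| 1000 | 1 | .8 | .76 | 95 | 98 |
| Other six settings | | | ≤ .57 | 100 | 100 |

The two settings above the threshold are exactly those in which the power falls below 94%. Adding noise or predictors lowers $\theta_n$, which accounts for the anomaly described in Section 1. The reported Type I errors lie between 4.6% and 5.1% in all twelve settings, in agreement with Theorem 5.

## 8. Discussion

When $p>n$, principal projection makes the support vector machines interpolate, and interpolation reverses the sign of the signal in the candidate matrix. LassoPSVM succeeds in the linear model as long as the gap between the first two eigenvalues of $C$ outweighs this effect. Beyond that point its response is pure noise up to an error of bounded norm, as (5.4) shows. The reversed algorithm uses the same effect to find the informative responses.

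Our results assume Gaussian predictors, a fixed number of slices and the sample covariance matrix. They do not cover the critical case $J=1$. Nor do they cover the thresholded covariance estimator, although its published powers are almost the same. For $p<n$ the closed form of Theorem 1 is unavailable, and it remains open how far the transition extends into that range.
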